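\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Square-Root Law for Majority Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a group that decides on $t$ independent, binary topics by voting on amendments to a status quo. Each voter favors the proposal that matches more of their opinions. By Anscombe's paradox, the outcome that follows the majority on every topic can be voted down when it is proposed as a whole. It can always be reached with $t$ votes, one per topic. We determine how many votes are really needed.

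If every topic has a margin of at least $\eps\le 0.49$, the worst-case number is $\Theta(\min\{t,\sqrt{t/\eps}\})$. The short agendas can be computed in expected polynomial time. They have to temporarily repeal decisions that a majority wants: without repeals, $\Omega(t)$ votes can be necessary even for constant margins.

With no assumption on the margins, we obtain the price of majority support as a function of the number $k$ of votes. The guaranteed fraction of the optimal representativeness tends to $1/3$ if $k/\sqrt t\to0$, and to $1$ if $k/\sqrt t\to\infty$. For all $k\le t/4$, the loss is $\Theta(\min\{1,t/k^2\})$. Finally, whenever Anscombe's paradox occurs with margins at least $\eps$, every outcome can be reached from every other in $O(\sqrt{t/\eps})$ votes.
\end{abstract}

\section{Introduction}

How many votes does it take for a majority to get what it wants? Suppose an assembly has to settle many yes-or-no topics, and every change to the status quo must survive a majority vote. It could vote on each topic separately, which is slow. It could also put all popular decisions into one package, but the package may be rejected. Figure~\ref{fig:example} shows such an assembly.

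\begin{figure}[h]
\centering
\begin{tabular}{*{11}{c}l}
Y&Y&Y&N&N&N&N&N&N&N&N&\\
N&N&N&Y&N&N&N&N&N&N&N&\\
N&N&N&N&Y&N&N&N&N&N&N&\\
N&N&N&N&N&Y&N&N&N&N&N&\\
N&N&N&N&N&N&Y&N&N&N&N&\\
N&N&N&N&N&N&N&Y&N&N&N&\\
N&N&N&N&N&N&N&N&Y&N&N&\\
N&N&N&N&N&N&N&N&N&Y&N&\\
N&N&N&N&N&N&N&N&N&N&Y&\\
Y&Y&Y&Y&Y&Y&Y&Y&Y&Y&Y&(8 times)
\end{tabular}
\caption{An assembly of 17 voters (rows) facing 11 topics (columns).}
\label{fig:example}
\end{figure}

Let the status quo be N on every topic. On each topic, 9 of the 17 voters prefer Y. Still, the top 9 voters would reject a switch to Y on all topics. Splitting the topics into three packages does not help either. A package passes only if one of the top 9 voters likes at least half of it, so one package can hold up to 6 topics and all others at most 2.

Nevertheless, three votes suffice. First adopt topics 1 to 5, which wins 9 to 8. Then \emph{repeal} topics 1 to 3 while adopting topics 6 to 9, which wins 12 to 5. Finally adopt topics 1 to 3 again together with topics 10 and 11, which wins 9 to 8. Undoing three popular decisions made it possible to use them twice.

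In this paper, we show that repeals give a quadratic saving for every electorate with clear majorities. Assume that on each of $t$ topics the majority exceeds the minority by at least an $\eps$ fraction of the voters. Then $O(\sqrt{t/\eps})$ votes lead from any status quo to the exact topic-wise majority, regardless of the number of voters. We prove a matching lower bound for $1/t\le\eps\le0.49$. The result also shows what happens below Wagner's three-fourths threshold~\cite{wagner}. If all majorities are at least $3/4$, one vote is enough. For every fixed majority strictly between $1/2$ and $3/4$, the worst case takes $\Theta(\sqrt t)$ votes with repeals and $\Theta(t)$ votes without them.

Fritsch and Wattenhofer~\cite{fw} introduced the price of majority support, which is the representativeness lost by insisting that an outcome wins a vote. We determine how this price falls when $k$ votes are available. For large $t$, any number of votes well below $\sqrt t$ guarantees only a third of the optimal representativeness, and so does a single vote. Beyond $\sqrt t$, the loss decays like $t/k^2$.

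These results also compare representative and direct democracy. A sequence of votes can be read as a sequence of two-party elections, in each of which a challenger replaces the incumbent. If the platforms are chosen well, on the order of $\sqrt t$ elections achieve what $t$ referendums do. The same mechanism can be abused. If the topic-wise majority loses against its opposite, then an agenda setter can reach \emph{any} of the $2^t$ outcomes with $O(\sqrt{t/\eps})$ votes.

Our bounds are tight up to constant factors. The constants are very large, and we have not tried to optimize them.

\section{Related Work}

Anscombe~\cite{anscombe} observed that the topic-wise majority can lose against its opposite. The Ostrogorski paradox~\cite{rae} is closely related. Wagner~\cite{wagner} showed that an average majority of $3/4$ rules out Anscombe's paradox. Day and Johnson~\cite{dj} found the exact threshold on the majorities above which no proposal beats the topic-wise majority.

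The closest work is that of Fritsch and Wattenhofer~\cite{fw}. They prove that some proposal with majority support follows the majority on more than half of the topics, that nothing more can be guaranteed, and they bound the resulting loss in representativeness. Constantinescu and Wattenhofer~\cite{cw} give a probabilistic proof of the first result and a polynomial-time algorithm. Baharav, Constantinescu and Wattenhofer~\cite{bcw} treat weighted topics. These guarantees concern a single vote between a proposal and its opposite, so both sides of the vote are chosen together. In our setting, one side is dictated by the previous vote. The counting identity behind~\cite{fw} is the starting point of our upper bound (Lemma~\ref{lem:start}).

Sequences of votes on binary topics go back to Kadane~\cite{kadane}, who considered dividing the question into single topics. Laffond and Lain\'e~\cite{ll} show that the topic-wise majority always lies in the top cycle but can lie outside the uncovered set. In other words, it can always be reached, but not always in two votes. We are not aware of an earlier sublinear bound on the number of votes for majorities below $3/4$. Strategic bundling of topics into bills is studied in~\cite{alon,camara}.

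In Euclidean space, McKelvey's theorem~\cite{mckelvey} says that without an equilibrium, majority votes can lead from any point to any other. Feld, Grofman and Miller~\cite{fgm} relate the feasibility of such agendas to a geometric parameter of the electorate, the size of the yolk. Corollary~\ref{cor:chaos} is a counterpart of McKelvey's theorem for binary topics, with a tight bound on the length. Like McKelvey, we assume that voters judge each amendment on its own. Farsighted voters are studied, for example, in~\cite{ali}.

Our main proof borrows a scheme from Kalton and Roberts~\cite{kr}, who showed that nearly additive set functions are close to additive ones. They first make a family of sets sparse, and then split and recombine its members along a graph of bounded degree. We do not apply their theorem, since votes provide comparisons and no numerical values. Instead, we carry out both stages with amendments. The way we assign topics to vertices is the one used in cuckoo hashing~\cite{pr}.

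\section{Formal Model}

There are $n$ voters and a set $[t]=\{1,\dots,t\}$ of topics. The opinions of voter $i$ form a vector $v_i\in\{-1,1\}^t$, where $1$ stands for Y and $-1$ for N. These vectors are the rows of the \emph{voter matrix}. The \emph{margin} of topic $j$ is $\mu_j=\frac1n\sum_i v_{ij}$. We name the alternatives such that all $\mu_j\ge0$. The majority on topic $j$ then has size $(1+\mu_j)/2$.

A \emph{proposal} is given by the set $p\subseteq[t]$ of topics on which it decides Y. The \emph{topic-wise majority} is the proposal $[t]$. Throughout, we identify sets of topics with their indicator vectors, and write $e_j$ for $\{j\}$. Inequalities between vectors are meant entrywise.

An \emph{amendment} is a vector $u\in\{-1,0,1\}^t$. It \emph{adopts} the topics in $u^+=\{j:u_j=1\}$, \emph{repeals} those in $u^-=\{j:u_j=-1\}$, and \emph{touches} both kinds. Its \emph{size} and its \emph{progress} are
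\[
|u|=|u^+|+|u^-|\qquad\text{and}\qquad \Delta(u)=|u^+|-|u^-|.
\]
We say that $u$ \emph{applies} to $p$ if $p+u$ is again a proposal. In that case, the number of topics on which voter $i$ agrees with the proposal changes by $\ip{v_i}{u}$. The voter \emph{gains} if this number is positive and \emph{loses} if it is negative. The amendment \emph{passes} if at least as many voters gain as lose, that is, if
\[
g(u):=\frac1n\sum_{i=1}^n\sgn\ip{v_i}{u}\ \ge\ 0.
\]
This is the convention of~\cite{cw}, and little depends on it. In our lower bounds, amendments fail because more than half of all voters lose. For odd $n$, our upper bound holds even if more than half of all voters must gain in every vote (Theorem~\ref{thm:strict}).

An \emph{agenda} with $k$ votes from $p_0$ to $p_k$ is a sequence of proposals $p_0,\dots,p_k$ in which every amendment $p_i-p_{i-1}$ passes. Its \emph{sum} is $p_k-p_0$. An amendment or agenda is \emph{on} a set $E$ if it touches only topics in $E$. The upper bound uses three properties of the voting rule.
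\begin{itemize}
\item[(P1)] Whether an amendment passes does not depend on the proposal it is applied to.
\item[(P2)] For every amendment $u$, at least one of $u$ and $-u$ passes.
\item[(P3)] Every amendment of odd size with $g(u)>0$ passes. In particular, $e_j$ passes if $\mu_j>0$.
\end{itemize}
By (P1), an agenda remains valid if we change the decisions on topics it does not touch. Moreover, a sequence of passing amendments forms an agenda from a suitable start whenever its nonzero entries alternate in sign on every topic.

Besides Hoeffding's inequality, we need two standard estimates for a sum $X=\sum_jX_j$ of independent centered random variables. If all $|X_j|\le1$ and $\operatorname{Var}X\le\sigma^2$, then Bennett's inequality~\cite{blm} implies
\begin{equation}\label{eq:bennett}
\Pr[X\ge a]\le(1+a/\sigma^2)^{-a/2}\qquad\text{for }a>0.
\end{equation}
If $\operatorname{Var}X=\sigma^2$, then by the Berry--Esseen theorem~\cite{shevtsova} the distribution function of $X/\sigma$ differs from the standard normal distribution function $\Phi$ by at most $\sum_j\Ex|X_j|^3/\sigma^3$.

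\section{Fewest Votes}

We first ask how long it takes to reach the topic-wise majority exactly.

\begin{definition}
Let $nv_t(\eps)$ be the smallest number $k$ with the following property. For every voter matrix with $t$ topics and all margins at least $\eps$, and for every proposal $p$, there is an agenda from $p$ to $[t]$ with at most $k$ votes.
\end{definition}

Voting on single topics shows $nv_t(\eps)\le t$. We will prove that $nv_t(\eps)=\Theta(\min\{t,\sqrt{t/\eps}\})$ as long as $\eps$ stays away from $1/2$. For $\eps\ge1/2$ we have $nv_t(\eps)=1$, by the following form of Wagner's rule~\cite{wagner}.

\begin{lemma}\label{lem:wagner}
If the average margin on a set $S$ is at least $1/2$, then the amendment adopting $S$ passes.
\end{lemma}
\begin{proof}
The numbers $x_i=\ip{v_i}{S}/|S|$ lie in $[-1,1]$ and have average at least $1/2$. Since $\sgn x\ge2x-1$ on $[-1,1]$, we get $g(S)\ge0$.
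\end{proof}

\subsection{Lower Bounds}

For the lower bounds, we construct voter matrices in which no passing amendment makes much progress. The first is similar to examples in~\cite{fw,dj}.

\begin{lemma}\label{lem:lower1}
For every rational $\zeta\in(0,1/4)$ there is a constant $K$ such that for every $t$, some voter matrix has the following properties. All margins are equal and at least $1/2-2\zeta$, and every passing amendment satisfies $\Delta(u)\le K\sqrt{|u|}$.
\end{lemma}
\begin{proof}
Let a fraction $1/2-\zeta$ of the voters have opinion Y on every topic. Among the other voters, let the opinions be distributed like independent signs with mean $-\zeta$. As $\zeta$ is rational, a finite matrix realizes this exactly. Every margin equals $1/2-\zeta-\zeta(1/2+\zeta)\ge1/2-2\zeta$.

Let $K=\sqrt{2\ln(2/\zeta)}/\zeta$ and suppose $\Delta(u)>K\sqrt{|u|}$. In the second group, $\ip{v}{u}$ has mean $-\zeta\Delta(u)$. By Hoeffding's inequality, it is nonnegative for at most a fraction $\exp(-\zeta^2K^2/2)=\zeta/2$ of that group. So at least a fraction $1/2+\zeta/2$ of all voters lose.
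\end{proof}

In this matrix, every agenda from $\emptyset$ to $[t]$ has at least $\sqrt t/K$ votes. An amendment without repeals has $\Delta(u)=|u|$, so it can pass only if $|u|\le K^2$. Hence agendas without repeals need at least $t/K^2$ votes.

For small margins, a finer mixture of voters gives a stronger bound. The calculation is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower2}
For $1/t\le\eps\le1/32$, there is a voter matrix with all margins at least $\eps$ in which every passing amendment satisfies $\Delta(u)\le2^{22}\sqrt{\eps t}$.
\end{lemma}

\subsection{Progress on Average}

The upper bound has three parts. We first find a random passing amendment that makes enough progress in expectation. This does not yet give an agenda, since each amendment applies only to particular proposals and they need not fit together. The second and main part turns expected progress into a configuration that can actually be used. The third part builds the agenda by induction.

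For the first two parts, fix a set $E$ of $s$ topics, each with margin at least $\eps>0$.

\begin{definition}
A random amendment $u$ on $E$ has \emph{drift} $a$ if it always passes and $\Ex[u_j]\ge a$ for every $j\in E$.
\end{definition}

Bounds on the size of a random amendment are always meant for all of its values.

\begin{lemma}\label{lem:start}
If $s\ge144$, there is a random amendment on $E$ with size at most $s/8$ and drift $\theta=\frac1{10}\sqrt{\eps/s}$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to find for every probability vector $w$ on $E$ a passing amendment $u$ on $E$ with $|u|\le s/8$ and $\ip wu\ge\theta$. If some $w_j\ge\theta$, we take $e_j$. So assume that all $w_j<\theta$.

Fix an odd $r\in[s/9,s/8]$ and nine sets of size $r$ that cover $E$. One of them, say $R$, has $\sum_{j\in R}w_j\ge1/9$. Let $u$ have independent uniform signs on $R$ and zeros elsewhere. For $j\in R$, the entry $u_j$ affects the sign of $\ip{v_i}u$ exactly when the other $r-1$ terms cancel. Therefore
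\[
\Ex[u_j\sgn\ip{v_i}u]=\lambda v_{ij},\qquad\text{where }\lambda=2^{1-r}\binom{r-1}{(r-1)/2}\ge\frac1{\sqrt{2r}}\ge\frac2{\sqrt s}.
\]
This gives a weighted form of the identity of Fritsch and Wattenhofer~\cite{fw},
\begin{equation}\label{eq:fw}
\Ex\big[g(u)\ip wu\big]=\lambda\sum_{j\in R}w_j\mu_j\ \ge\ \frac{2\eps}{9\sqrt s}.
\end{equation}

The standard deviation $\sigma$ of $\ip wu$ is at least $1/(9\sqrt r)\ge1/(4\sqrt s)$ by Cauchy--Schwarz. Since all $w_j<\theta$, the Berry--Esseen theorem yields $\Pr[|\ip wu|<\theta]\le3\theta/\sigma$. So this event contributes at most $3\theta^2/\sigma\le0.12\,\eps/\sqrt s$ to \eqref{eq:fw}, and its complement contributes at least $0.1\,\eps/\sqrt s$. The product $g(u)\ip wu$ is at most $1$ and does not change when $u$ is negated. Hence
\begin{equation}\label{eq:hit}
\Pr\big[g(u)>0\text{ and }\ip wu\ge\theta\big]\ \ge\ \frac{\eps}{20\sqrt s}.
\end{equation}
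In particular, a suitable amendment exists.
\end{proof}

\subsection{Pumps and Leaps}\label{sec:pumps}

Either of the following two configurations will be enough for the induction.

\begin{definition}
A \emph{pump} on $E$ is an agenda on $E$ with at most five votes from some $X\subseteq E$ to $X+L$, where $L\subseteq E\setminus X$. We call $L$ its \emph{load}. A \emph{leap} on $E$ is a passing amendment $u$ on $E$ with $|u^+|\ge30\sqrt{s(|u^-|+1)}$.
\end{definition}

A pump adopts its load and restores every other decision. A leap adopts far more than it repeals. We fix the parameters
\[
N=10^{18},\qquad c=\frac1{600N},\qquad \eta=\lfloor c\sqrt{\eps s}\rfloor,\qquad\delta=\frac\eta s.
\]

\begin{theorem}\label{thm:local}
If $\eta\ge1$, then there is a leap on $E$, or a pump on $E$ with a load of at least $\eta$ topics.
\end{theorem}

For the rest of this subsection, assume that $\eta\ge1$ and that neither exists. All amendments and agendas are on $E$. From $\eta\ge1$ we get
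\[
s\ge c^{-2},\qquad 1/s\le\delta\le c^2,\qquad \theta\ge60N\delta.
\]
We will show that the drift from Lemma~\ref{lem:start} can then be increased indefinitely, which is impossible.

The absence of pumps lets us compress a short agenda into a single vote, at the cost of a few extra repeals.

\begin{lemma}\label{lem:fee}
Let $z$ be the sum of an agenda with at most four votes, and let $T\subseteq z^+$. Let $F\subseteq E$ consist of $\eta$ topics that the agenda does not touch. Then $z-T-F$ passes.
\end{lemma}
\begin{proof}
By (P1), we can start the agenda at some $X\subseteq E\setminus F$. As $T\subseteq z^+$, the set $X$ is also disjoint from $T$. If $z-T-F$ does not pass, then $T+F-z$ does. Appending this vote leads to $X+T+F$, so we have a pump with load $T\cup F$.
\end{proof}

We call $F$ a \emph{fee}. Unless stated otherwise, $T=\emptyset$. Every fee below is drawn uniformly from a set of at least $s/2$ topics, so it contains any given topic with probability at most $2\delta$.

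The next lemma is a discrete intermediate value theorem.

\begin{lemma}\label{lem:tie}
Let $q_0,\dots,q_m$ be amendments such that consecutive ones differ by $1$ in a single entry. Suppose that $q_0$ and $-q_m$ pass. Then the sequence has members $q\ge q'$ such that $q$ passes and $-q'$ can be carried out with at most two votes from every proposal to which it applies. These votes touch only topics touched by the sequence.
\end{lemma}
\begin{proof}
If $q_m$ passes, take $q=q'=q_m$. Otherwise there is an $i$ such that $q_i$ passes and $q_{i+1}$ does not, so $-q_{i+1}$ passes. If $q_{i+1}\le q_i$, take $q=q_i$ and $q'=q_{i+1}$.

In the remaining case $q_{i+1}=q_i+e_j$, and we take $q=q'=q_i$. Then $-q'$ is the sum of the passing amendments $e_j$ and $-q_{i+1}$. If the current proposal does not contain $j$, we vote on $e_j$ first. If it contains $j$, then so does the target proposal, because $-q'_j\ge0$. In that case we vote on $e_j$ last.
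\end{proof}

With these two tools, we can cancel the adoptions of one amendment against the repeals of another.

\begin{lemma}\label{lem:cancel}
Let $u,u'$ be passing amendments of size at most $s/5$, and let $z=u+u'$. There are random passing amendments $y,y'$, each of size at most $(|u|+|u'|)/2+2\eta$, such that for all $j\in E$,
\[
\Ex[y_j+y'_j]\ge z_j-4\delta\qquad\text{and}\qquad\Pr[y_j=-1]+\Pr[y'_j=-1]\le\max(-z_j,0)+4\delta.
\]
\end{lemma}
\begin{proof}
Let $Z_1$ and $Z_2$ be the sets of topics with $|z_j|=1$ and $|z_j|=2$. For $I\subseteq Z_1$, let $q_I$ equal $\sgn z_j$ on $Z_2\cup I$ and zero elsewhere. Then $z-q_I=q_{Z_1\setminus I}$. In the sequence $u,-q_I,u'$, the nonzero entries alternate in sign on every topic. So these three amendments can be applied in turn from a suitable start.

Choose $I_0\subseteq Z_1$ of size $\lfloor|Z_1|/2\rfloor$. Alternately add an element of $Z_1\setminus I_0$ and remove an element of $I_0$. This gives sets $I_0,\dots,I_m=Z_1\setminus I_0$ which, like their complements in $Z_1$, have at most $|Z_1|/2+1$ elements. We claim that there are $I,J$ among these sets and their complements such that $q_I+q_J\ge z$, and each of $q_I,q_J$ is the sum of an agenda with at most four votes.
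\begin{itemize}
\item If $q_{I_0}$ and $q_{I_m}$ both pass, take these two.
\item If neither passes, take the same two. They are the sums of the agendas $u,-q_{I_m},u'$ and $u,-q_{I_0},u'$.
\item If exactly one passes, apply Lemma~\ref{lem:tie} to $q_{I_0},\dots,q_{I_m}$ or to the reversed sequence. Take $q$ and $z-q'$. The latter is the sum of $u,-q',u'$, which needs at most four votes.
\end{itemize}
All these agendas touch only topics touched by $u$ or $u'$. Draw a fee $F$ from the other topics of $E$, and let $y=q_I-F$ and $y'=q_J-F$. Both pass by Lemma~\ref{lem:fee}. Their size is at most $|Z_2|+|Z_1|/2+1+\eta\le(|u|+|u'|)/2+2\eta$. The two inequalities follow since $q_I+q_J\ge z$ and all nonzero entries of $q_I$ and $q_J$ have the sign of the corresponding entry of $z$.
\end{proof}

Repeated cancellation makes a random amendment sparse and costs little drift.

\begin{lemma}\label{lem:sparse}
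Suppose there is a random amendment with size at most $s/8$ and drift $a\ge60N\delta$. Then there is one with size at most $s/5$ and drift $a-(2N+2)\delta$ that touches each topic with probability at most $10^{-7}$.
\end{lemma}
\begin{proof}
We perform $N$ rounds. In each round, we apply Lemma~\ref{lem:cancel} to two independent copies of the current random amendment and keep one of the two results, chosen by a fair coin. A round increases the size bound by at most $2\eta$ and decreases the drift by at most $2\delta$. So the size stays below $s/8+2N\eta\le s/5-\eta$, and the drift stays at least $a_1=a-2N\delta>0$.

Let $\alpha$ and $\beta$ be the current probabilities of adopting and repealing some fixed topic $j$. The drift is positive, so $\beta\le\alpha$ and $\beta\le1/2$. For the sum $z$ of two independent copies, $\Ex[\max(-z_j,0)]=2\beta(1-\alpha)$. Hence the next repeal probability is at most $\beta-\beta^2+2\delta$. On $[0,1/2]$, the map $x\mapsto x-x^2$ is increasing with slope at most $1$, and it sends $1/m$ to at most $1/(m+1)$. By induction, $\beta\le1/(k+2)+2k\delta$ after $k$ rounds.

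The random amendment $u$ obtained after $N$ rounds thus repeals each topic with probability at most $2/N$. None of its values is a leap. By Jensen's inequality,
\[
a_1s\le\Ex|u^+|\le30\sqrt{s\,(\Ex|u^-|+1)}\le30s\sqrt{3/N},
\]
so $a_1\le6\cdot10^{-8}$.

Finally, we remove surplus adoptions. Choose a random $T\subseteq u^+$ as follows. If $u$ adopts topic $j$ with probability above $a_1+2/N$, put $j$ into $T$ just often enough to lower this probability to $a_1+2/N$. Then $\Ex[(u-T)_j]\ge a_1$ for all $j\in E$. Draw a fee $F$ from the topics not touched by $u$. By Lemma~\ref{lem:fee}, $u-T-F$ passes. It has drift $a_1-2\delta$ and size at most $s/5$, and it touches each topic with probability at most $a_1+4/N+2\delta\le10^{-7}$.
\end{proof}

Sparse amendments can be packed more tightly. We cannot simply add them up, because they may overlap. Instead, we cut each one into two passing pieces and join the pieces in groups of three.

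\begin{lemma}\label{lem:pack}
Let $u$ be a random passing amendment of size at most $10^{-6}s$ that touches each topic with probability at most $10^{-6}$. Then there is a random passing amendment $y$ of size at most $s/8$ with $\frac23\Ex[y_j]\ge\Ex[u_j]-6\delta$ for all $j\in E$.
\end{lemma}
\begin{proof}
Take $m=s^2$ left vertices and $m$ right vertices, and connect them by three independent uniform perfect matchings. Place an independent copy $u_e$ of $u$ on each of the $3m$ edges.

\emph{Cutting.} Call a cycle \emph{bad} if some topic is touched by all amendments on it. Parallel edges count as a cycle. A random matching contains $k$ given pairs with probability at most $(m-k)!/m!\le(3/m)^k$. There are at most $(3m)^\ell$ ways to choose the vertices and matchings of a cycle of length $\ell$, so the expected number of such cycles is at most $9^\ell$. The expected number of edges on bad cycles is therefore at most
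\[
s\sum_{\ell\ge2}\ell\,(9\cdot10^{-6})^\ell\le s.
\]
Replace $u_e$ by $0$ on all these edges.

Now for each topic $j$, the edges whose amendments touch $j$ form a forest. Root its trees, and let each edge hand its $j$-th entry to the endpoint farther from the root. This splits every $u_e$ into a left piece $l_e$ and a right piece $r_e$ with $u_e=l_e+r_e$. The three pieces at any vertex touch disjoint sets of topics.

\emph{Making the pieces pass.} For each edge $e$, choose a set $B_e\subseteq E$ of $\lceil s/30\rceil$ topics. It should avoid the topics touched by $u_e$, and for each of the at most four adjacent edges $f$, it should avoid $B_f$ and the topics touched by $u_f$. A greedy choice works. The amendments $l_e+B_e$ and $-l_e+B_e$ adopt at least $s/30$ topics and repeal at most $10^{-6}s$. Since $s/30\ge30\sqrt{s(10^{-6}s+1)}$ and there is no leap, neither passes. So $l_e-B_e$ and $-(l_e+B_e)$ pass.

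Apply Lemma~\ref{lem:tie} to an increasing sequence from $l_e-B_e$ to $l_e+B_e$. We obtain amendments $h_e\ge h'_e$ on $B_e$ such that $l_e+h_e$ passes and $-(l_e+h'_e)$ takes at most two votes. From a suitable start, the latter can be applied after $u_e$. Hence $r_e-h'_e$ is the sum of an agenda with at most three votes, which touches only $B_e$ and the topics touched by $u_e$.

\emph{Joining.} At each vertex, draw four disjoint fees uniformly from the topics that lie in no $B_e$ and are touched by no $u_e$, for the three edges $e$ at this vertex. At a left vertex, the three amendments $l_e+h_e$ pass. At a right vertex, the three amendments $r_e-h'_e$ pass after subtracting one fee from each, by Lemma~\ref{lem:fee}. In both cases, we have three passing amendments on disjoint sets of topics, and they form an agenda. By Lemma~\ref{lem:fee} again, their sum minus the fourth fee passes. Its size is at most $3(10^{-6}s+\lceil s/30\rceil)+4\eta\le s/8$.

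Let $y$ be this amendment at a uniformly random vertex. We have $(l_e+h_e)+(r_e-h'_e)\ge u_e$ for every edge. Accounting for the bad cycles and the fees gives
\[
2m\,\Ex[y_j]\ge3m\,\Ex[u_j]-s-2m\cdot8\delta.
\]
Dividing by $3m$ and using $1/s\le\delta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Consider a random amendment with size at most $s/8$ and drift $a\ge60N\delta$. One exists by Lemma~\ref{lem:start}. Let $u$ be the result of applying Lemma~\ref{lem:sparse} to it. Call a value of $u$ \emph{large} if its size exceeds $10^{-6}s$, and \emph{small} otherwise. By Markov's inequality, the probability $f$ of a large value is at most $1/10$.

Conditioned on being small, $u$ satisfies the assumptions of Lemma~\ref{lem:pack}, which yields a random amendment $y$. Conditioned on being large (if $f>0$), we apply Lemma~\ref{lem:cancel} to $u$ and $0$, and let $y'$ be one of the two results chosen by a fair coin. Both $y$ and $y'$ always pass and have size at most $s/8$, and
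\[
\tfrac23\Ex[y_j]\ge\Ex[u_j\mid\text{small}]-6\delta,\qquad 2\,\Ex[y'_j]\ge\Ex[u_j\mid\text{large}]-4\delta.
\]
Mix $y$ and $y'$ with probabilities proportional to $\frac23(1-f)$ and $2f$. These weights sum to at most $4/5$, so the mixture has drift
\[
\tfrac54\big(a-(2N+8)\delta\big)\ \ge\ \tfrac65a.
\]
Repeating this step eventually gives a drift above $1$, a contradiction.
\end{proof}

\subsection{Upper Bound}

A pump adopts its load only once, and bringing it into its starting position is expensive. The remaining idea is the one from Figure~\ref{fig:example}. We exchange the load for other topics and then run the same pump again.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. If all topics in a set $S$ have margin at least $\eps>0$, then there is an agenda on $S$ from $\emptyset$ to $S$ with at most $C\sqrt{|S|/\eps}$ votes.
\end{theorem}
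\begin{proof}
Let $C=3500/c$ and $\Lambda=C/\sqrt\eps$. We ignore all topics outside $S$ and use induction on $t=|S|$. Let $s=\lfloor t/200\rfloor$ and $\eta=\lfloor c\sqrt{\eps s}\rfloor$. If $\eta=0$, then $t\le400/(c^2\eps)$, and voting on single topics takes $t\le\Lambda\sqrt t$ votes. So let $\eta\ge1$. Then $t\le201s$, which gives $2\sqrt t\le29\sqrt s$ and $\eta\ge c\sqrt{\eps t}/29$.

\emph{Case 1: there is a leap $u$ on some set of $s$ topics.} Adopt $u^-$ by induction, vote on $u$, and adopt $S\setminus u^+$ by induction. We have
\[
\sqrt{|u^-|}+\sqrt{t-|u^+|}\ \le\ \sqrt{|u^-|}+\sqrt t-\frac{|u^+|}{2\sqrt t}\ \le\ \sqrt t+\sqrt{|u^-|}-\frac{30}{29}\sqrt{|u^-|+1}\ \le\ \sqrt t-\frac1{29}.
\]
As $\Lambda\ge29$, the total number of votes is at most $\Lambda\sqrt t$.

\emph{Case 2: there is no such leap.} By Theorem~\ref{thm:local}, every set of $s$ topics then has a pump with a load of at least $\eta$ topics. Choose 100 disjoint blocks of $2s$ topics. As long as a block has $s$ topics that lie in none of the loads found so far, take a pump on these topics. We end up with pumps that each stay within one block. Their loads $L_1,L_2,\dots$ are disjoint and contain more than $100s$ topics in total.

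By (P2), one of $L_k-L_i$ and $L_i-L_k$ passes for all $i,k$. Therefore
\[
\sum_i|L_i|\sum_{k:\,L_k-L_i\text{ passes}}|L_k|\ \ge\ \frac12\Big(\sum_i|L_i|\Big)^2,
\]
and for some $i$ the inner sum is at least $50s$. Fix this $i$. Call a load $L_k$ \emph{good} if $L_k-L_i$ passes and $L_k$ lies outside the block of pump $i$. The good loads contain at least $48s$ topics, and there are at most $t/\eta$ of them.

Let $X$ be the start of pump $i$, so $|X|\le s$. The agenda has three phases.
\begin{enumerate}
\item Adopt $X$ by induction.
\item For each good load $L_k$ in turn, run pump $i$ and then vote on $L_k-L_i$. This adopts $L_k$ with at most six votes and returns the pump to its start.
\item Adopt the remaining topics by induction. There are at most $t-48s\le153t/201$ of them.
\end{enumerate}
The total number of votes is at most
\[
\Lambda\sqrt{\frac t{200}}+\frac{6t}\eta+\Lambda\sqrt{\frac{153t}{201}}\ \le\ 0.95\,\Lambda\sqrt t+\frac{174}c\sqrt{\frac t\eps}\ \le\ \Lambda\sqrt t.\qedhere
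\]
\end{proof}

Appendix~\ref{app:algo} turns this proof into an algorithm with expected polynomial running time. Combining the bounds gives our main result.

\begin{theorem}\label{thm:main}
For all $t\ge1$ and $0<\eps\le0.49$,
\[
nv_t(\eps)=\Theta\Big(\min\Big\{t,\sqrt{t/\eps}\Big\}\Big)
\]
with absolute constants. Moreover, $nv_t(\eps)=\Theta(\sqrt t)$ for every fixed $\eps\in(0,1/2)$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} to the topics missing from the status quo. For the lower bound, start at $\emptyset$, so that the total progress must be $t$. Lemma~\ref{lem:lower1} covers every fixed $\eps<1/2$, and with $\zeta=1/200$ it covers $1/32\le\eps\le0.49$ uniformly. For $\eps\le1/32$ and $t\ge32$, use Lemma~\ref{lem:lower2} with margin $\max\{\eps,1/t\}$. For $t<32$, the bound $nv_t(\eps)\ge1$ suffices.
\end{proof}

\begin{corollary}\label{cor:chaos}
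Suppose that all margins are at least $\eps>0$ and that Anscombe's paradox occurs, that is, $g([t])<0$. Then for any two proposals $p$ and $q$, there is an agenda from $p$ to $q$ with at most $2C\sqrt{t/\eps}+1$ votes.
\end{corollary}
\begin{proof}
Go from $p$ to $[t]$ by Theorem~\ref{thm:upper}, from $[t]$ to $\emptyset$ in one vote, and from $\emptyset$ to $q$ by Theorem~\ref{thm:upper}.
\end{proof}

This order of magnitude is optimal for $1/t\le\eps\le0.49$, since the matrices of Lemmas~\ref{lem:lower1} and~\ref{lem:lower2} exhibit the paradox as soon as they force more than one vote.

The square-root law fails if voters weight the topics individually, as in~\cite{bcw}. Suppose that a random voter values each topic independently at $1$ with probability $2/3$, and at $-3$ otherwise. Every topic then has a two-thirds majority. By the Berry--Esseen theorem, the fraction of voters who do not lose from an amendment with $\Delta(u)>0$ is at most $\Phi\big(-\Delta(u)/(6\sqrt{|u|})\big)+2/\sqrt{|u|}$. This is below $1/2$ if $\Delta(u)\ge100$, so at least $t/100$ votes are needed. The step of our proof that breaks down is the identity \eqref{eq:fw}.

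\section{Best Representation with $k$ Votes}

Topics with slim majorities are the slowest to adopt, but deciding them wrongly also does the least harm. We now drop all assumptions on the margins and use the metric of~\cite{fw}. Let $R_p$ be the fraction of the $nt$ opinions that agree with proposal $p$, and let $r_p=R_p/R_{[t]}$ be its \emph{relative representativeness}. Note that
\begin{equation}\label{eq:loss}
R_{[t]}-R_p=\frac1t\sum_{j\notin p}\mu_j\qquad\text{and}\qquad\frac12\le R_{[t]}\le1.
\end{equation}

\begin{definition}
Let $r_{t,k}$ be the largest number such that for every voter matrix with $t$ topics and every status quo, some agenda with at most $k$ votes leads to a proposal $p$ with $r_p\ge r_{t,k}$.
\end{definition}

Since the status quo is arbitrary here, $r_{t,1}$ is not the quantity $r_t$ of~\cite{fw}, where a proposal always competes with its opposite.

\begin{theorem}\label{thm:price}
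For all $k\ge1$ we have $1-r_{t,k}\le2C^2t/k^2$. For $1\le k\le t/4$,
\[
1-r_{t,k}=\Theta\Big(\min\Big\{1,\frac t{k^2}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Let $\eps=C^2t/k^2$. By Theorem~\ref{thm:upper}, $k$ votes suffice to adopt all missing topics with margin at least $\eps$. By \eqref{eq:loss}, the resulting proposal has $1-r_p\le2\eps$.

For the other direction, let $\eps=\min\{1/32,\,2^{-46}t/k^2\}$ and start at $\emptyset$. If $\eps\ge1/t$, take the matrix from Lemma~\ref{lem:lower2}. There, $k$ votes make progress at most $2^{22}k\sqrt{\eps t}\le t/2$.

If $\eps<1/t$, take the following matrix from~\cite{fw}. It has $t-1$ voters with opinion Y everywhere, and for each topic one voter with opinion Y on that topic only. All margins are $1/(2t-1)>\eps/2$. The latter $t$ voters all lose from any amendment with progress at least $3$, so $k$ votes make progress at most $2k\le t/2$.

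In both cases, at least half of the topics are still missing at the end, and \eqref{eq:loss} gives $1-r_p\ge\eps/4$.
\end{proof}

On both sides of $\sqrt t$, we can determine the exact limit.

\begin{theorem}
Let $k=k(t)\ge1$ and $t\to\infty$. Then
\[
r_{t,k}\to\frac13\quad\text{if }k/\sqrt t\to0,\qquad\text{and}\qquad r_{t,k}\to1\quad\text{if }k/\sqrt t\to\infty.
\]
If repeals are forbidden, the limit is $1/3$ whenever $k/t\to0$.
\end{theorem}
\begin{proof}
The limit $1$ follows from Theorem~\ref{thm:price}.

Next, one vote without repeals always guarantees $1/3$. Consider the topics missing from the status quo. If their average margin is at least $1/2$, Lemma~\ref{lem:wagner} adopts them all at once. Otherwise, the status quo matches more than $1/4$ of the opinions on these topics, and the topic-wise majority matches less than $3/4$. The two agree elsewhere, so the status quo already has relative representativeness at least $1/3$.

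Finally, take the matrix from Lemma~\ref{lem:lower1}, with common margin $\mu\ge1/2-2\zeta$, and start at $\emptyset$. After $k$ votes, the proposal $p$ contains at most $kK\sqrt t$ topics. Without repeals, it contains at most $kK^2$. Under the respective assumption on $k$ we get $|p|=o(t)$, and so
\[
r_p=\frac{1-\mu+2\mu|p|/t}{1+\mu}\le\frac{1+4\zeta}{3-4\zeta}+o(1).
\]
Letting $\zeta\to0$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors, how many majority votes it takes to overcome Anscombe's paradox. In the worst case, the price of majority support stays at its maximum until the number of votes is of order $\sqrt t$, and it vanishes beyond that point. Reaching this speed requires agendas that repeal popular decisions and adopt them again.

Several questions remain. The constant in Theorem~\ref{thm:upper} is far too large for a real assembly, and a proof with a moderate constant would be valuable. It might also reveal whether $r_{t,k}$ converges when $k/\sqrt t$ tends to a positive constant. Our lower bounds use at least as many voters as topics, so small committees may admit shorter agendas. Finally, one could study topics with unequal but commonly agreed weights, or voters who anticipate later votes.

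\appendix
\section{Appendix}

\subsection{Small Margins}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower2}]
Let $\rho=8\eps\le1/4$. We describe a random voter. With probability $1/2+\eps$, the voter is of \emph{type N}: start with N on all topics and flip each opinion independently with probability $\rho$. Otherwise the voter is of \emph{type Y}: draw a number $\rho'$, start with Y on all topics, and flip each opinion independently with probability $\rho'$. Here $\rho'=4^i\rho$ with probability $8^{-i}$ for each $i\ge2$ with $4^i\rho\le1/2$, and $\rho'=0$ with the remaining probability. Since $\Ex[\rho']\le\rho/2$, the expected opinion on each topic is at least
\[
(1/2-\eps)(1-\rho)-(1/2+\eps)(1-2\rho)\ge\rho/2-2\eps=2\eps.
\]

Fix an amendment $u$ with $\Delta=\Delta(u)>2^{22}\sqrt{\eps t}\ge2^{22}$, and let $x=\Delta^2/(\rho|u|)\ge2^{41}$. We claim that the voter loses with probability at least $1/2+\eps/2$. Let $\xi$ be the sum of $u_j$ over the flipped topics. A voter of type N loses unless $\xi\ge\Delta/2$, and a voter of type Y loses if $\xi>\Delta/2$.

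For type N, the variable $\xi$ has mean $\rho\Delta\le\Delta/4$ and variance at most $\rho|u|$. By \eqref{eq:bennett} and Bernoulli's inequality,
\[
\Pr[\xi\ge\Delta/2]\le\Big(1+\frac{\Delta}{4\rho|u|}\Big)^{-\Delta/8}\le\Big(1+\frac x{64}\Big)^{-2}\le2^{12}x^{-2}.
\]
If $8x\rho>1/2$, then $1/x<2^7\eps$. The bound above is then at most $\eps/2$, and the claim follows.

Otherwise, choose $i$ with $2x\le4^i<8x$, so that $4^i\rho\le1/2$. For a voter of type Y with $\rho'=4^i\rho$, the variable $\xi$ has nonnegative mean and variance at least $\rho'|u|/2\ge\Delta^2$. By the Berry--Esseen theorem, this voter loses with probability at least $1-\Phi(1/2)-1/\Delta\ge1/4$. So the probability of being of type Y and losing is at least
\[
\tfrac14\cdot8^{-i}\cdot\tfrac14\ \ge\ \tfrac1{16}(8x)^{-3/2}\ \ge\ 2^{12}x^{-2},
\]
where we used $x\ge2^{41}$. This makes up for the voters of type N who do not lose, and the claim follows again.

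Now draw $n=\lceil4t/\eps^2\rceil$ independent voters. By Hoeffding's inequality, a given margin is below $\eps$ with probability at most $\exp(-2t)$. The same bound holds for the probability that at most half of the voters lose from a given $u$ as above. Since $(t+3^t)\exp(-2t)<1$, some matrix avoids all these events.
\end{proof}

\subsection{Strict Majorities}

Say that an amendment \emph{wins} if more than half of all voters gain from it.

\begin{theorem}\label{thm:strict}
If $n$ is odd, Theorem~\ref{thm:upper} holds with constant $4C$ for agendas in which every amendment wins.
\end{theorem}
\begin{proof}
Let $k=\lfloor C\sqrt{|S|/\eps}\rfloor$. If $|S|\le2k$, vote on single topics. Otherwise, set aside a set $Q\subseteq S$ of $2k$ spare topics, and define a new voting rule on $S\setminus Q$. An amendment of odd size passes if it wins. An amendment $u$ of even size passes if there are at least $k$ spare topics $j$ for which $u+e_j$ or $u-e_j$ wins.

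No voter is indifferent about an amendment of odd size, so either it or its negative wins. In particular, for $u$ of even size and every spare topic $j$, either $u+e_j$ or $-u-e_j$ wins. Hence the new rule satisfies (P1)--(P3). The proof of Theorem~\ref{thm:upper} gives an agenda from $\emptyset$ to $S\setminus Q$ with at most $k$ votes under this rule.

We simulate this agenda with winning amendments, adopting at most one spare topic per step. For a step $u$ of even size, one of its $k$ suitable spare topics $j$ is therefore not yet adopted. If $u+e_j$ wins, vote on it. Otherwise, vote on $e_j$ and then on $u-e_j$. At the end, adopt the remaining spare topics one by one. This takes at most $2k+2k$ votes.
\end{proof}

\subsection{Computing the Agenda}\label{app:algo}

\begin{theorem}
In the setting of Theorem~\ref{thm:upper}, an agenda with $O(\sqrt{|S|/\eps})$ votes can be computed in expected time polynomial in $n$ and $t$.
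\end{theorem}
\begin{proof}
We follow the proof above with $c$ halved. In the recursion of Theorem~\ref{thm:upper}, we collect pumps as in Case 2 and switch to Case 1 as soon as we meet a leap. In both cases, the two subproblems together have fewer topics than $S$. So it suffices to find the pump or leap of Theorem~\ref{thm:local} efficiently.

For Lemma~\ref{lem:start}, draw $s^4$ uniform sign vectors on each of the nine sets. The event in \eqref{eq:hit} has probability at least $s^{-3/2}$, since $\eps s\ge20$. As $w$ varies, there are at most $9\cdot2^{s^2}$ different such events, because there are at most $2^{r^2}$ threshold functions of $r\ge2$ variables~\cite{muroga}. With high probability, the samples hit all of them. Linear programming over the passing samples and the amendments $e_j$ then yields an explicit distribution with drift $\theta$.

Each later construction turns an explicit distribution into one that can be sampled in polynomial time. This applies to every round and to the last step of Lemma~\ref{lem:sparse}, and to the mixture in the proof of Theorem~\ref{thm:local}. Whenever the proof deduces the result of a vote from the absence of pumps or leaps, we count the votes. If the result is different, we have found a pump or a leap. We also test every amendment in each explicit distribution for being a leap.

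After each construction, we pass to the uniform distribution on $s^3$ independent samples. By Hoeffding's inequality, this changes no adoption or repeal probability by more than $1/s\le\delta$, except with probability $4s\exp(-2s)$. So the error terms involving $\delta$ at most double, and halving $c$ compensates for this. The drift still grows by a factor $6/5$ per iteration. With high probability, we therefore find a pump or a leap within $O(\log s)$ iterations. If we do not, we start again.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ali} S.~N. Ali, B.~D. Bernheim, A.~W. Bloedel, and S. Console Battilana. Who controls the agenda controls the legislature. \emph{American Economic Review} 113(11), 2023.

\bibitem{alon} N. Alon, D. Falik, R. Meir, and M. Tennenholtz. Bundling attacks in judgment aggregation. In \emph{Proc.\ AAAI}, 2013.

\bibitem{anscombe} G.~E.~M. Anscombe. On frustration of the majority by fulfilment of the majority's will. \emph{Analysis} 36(4):161--168, 1976.

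\bibitem{bcw} C. Baharav, A. Constantinescu, and R. Wattenhofer. Condorcet winners and Anscombe's paradox under weighted binary voting. In \emph{Proc.\ AAMAS}, 2025. arXiv:2502.14639.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{camara} O. C\^amara and J.~X. Eguia. Slicing and bundling. \emph{The Journal of Politics} 79(4), 2017.

\bibitem{cw} A. Constantinescu and R. Wattenhofer. Computing the best policy that survives a vote. In \emph{Proc.\ AAMAS}, 2023. arXiv:2303.00660.

\bibitem{dj} A.~N. Day and J.~R. Johnson. Equilibria in a hypercube spatial voting model. arXiv:2406.18466, 2024.

\bibitem{fgm} S.~L. Feld, B. Grofman, and N.~R. Miller. Limits on agenda control in spatial voting games. \emph{Mathematical and Computer Modelling} 12(4/5):405--416, 1989.

\bibitem{fw} R. Fritsch and R. Wattenhofer. The price of majority support. In \emph{Proc.\ AAMAS}, 2022. arXiv:2201.12303.

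\bibitem{kadane} J.~B. Kadane. On division of the question. \emph{Public Choice} 13:47--54, 1972.

\bibitem{kr} N.~J. Kalton and J.~W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278:803--816, 1983.

\bibitem{ll} G. Laffond and J. Lain\'e. Condorcet choice and the Ostrogorski paradox. \emph{Social Choice and Welfare} 32:317--333, 2009.

\bibitem{mckelvey} R.~D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory} 12(3):472--482, 1976.

\bibitem{muroga} S. Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{pr} R. Pagh and F.~F. Rodler. Cuckoo hashing. \emph{Journal of Algorithms} 51(2):122--144, 2004.

\bibitem{rae} D.~W. Rae and H. Daudt. The Ostrogorski paradox: a peculiarity of compound majority decision. \emph{European Journal of Political Research} 4(4):391--398, 1976.

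\bibitem{shevtsova} I.~G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics} 82(3):862--864, 2010.

\bibitem{wagner} C. Wagner. Anscombe's paradox and the rule of three-fourths. \emph{Theory and Decision} 15:303--308, 1983.

\end{thebibliography}

\end{document}
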